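# A Log-Log Law for Debiasing Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the expected number of stochastic gradient queries needed to estimate the minimizer of a quadratically regularized convex objective with bias $\delta$ and mean squared error $\sigma^2$. The best published bound is of order $\sigma^{-2}\log^2(1/\delta)$. When the population Hessian is Lipschitz or Hölder continuous, we reduce this to $\sigma^{-2}\{\log\log(1/\delta)\}^2$ and prove a matching lower bound for all adaptive procedures. No finite number of additional derivatives changes this order. More generally, we identify the optimal cost for every Hessian modulus, with universal constants and in every dimension. If each sample can instead be evaluated at two points, a Dini condition and mean-square Hölder continuity of the sample gradients give an exactly unbiased estimator of cost $O(\sigma^{-2})$. As an application, the optimal accuracy for the mean minimizer of a population of tasks with Lipschitz Hessians is of order $(\log\log N)/\sqrt N$ from $N$ ordinary queries.

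## 1 Introduction

Many learning procedures average the solutions of a large number of stochastic optimization problems. Parallel training averages local fits, and personalized federated learning and regularized meta-learning average proximal points over tasks (Zhang et al., 2013; Denevi et al., 2019; Dinh et al., 2020). Averaging reduces variance but leaves bias unchanged. These procedures therefore need a cheap estimator $X$ of a minimizer $x_\star$ satisfying

$$
|\mathbb EX-x_\star|\le\delta,\qquad \mathbb E|X-x_\star|^2\le\sigma^2,
\tag{1}
$$

with $\delta$ much smaller than $\sigma$.

The difficulty is that a minimizer depends nonlinearly on the gradient field. Asi et al. (2021) asked whether unbiased gradients can be converted into a nearly unbiased minimizer. In normalized units, their multilevel estimator achieves (1) for $\delta\le\sigma$ with

$$
O\{\sigma^{-2}\log^2(1/\delta)+\log(1/\delta)\}
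$$

expected queries. Two questions remain: how much of this overhead is necessary, and how much disappears for an objective with a regular Hessian? The usual way to exploit regularity is to reuse the same data at two levels. An ordinary gradient oracle does not allow this, since every answer contains fresh noise.

Our estimator compares one long run of stochastic gradient descent (SGD) with the average of many independent short runs. Averaging removes the variance of the short runs, so the spacing between levels is limited only by their bias. With a Lipschitz Hessian, the run length can be squared from one level to the next.

The paper has four main results.

1. A Hölder Hessian reduces the overhead from $\log^2(1/\delta)$ to $\{\log\log(1/\delta)\}^2$. The method uses only gradient queries, second moments and $O(d)$ storage.
2. For every Hessian modulus, the optimal overhead is the square of an explicit number of scales. The lower bound allows arbitrary adaptive queries and stopping rules.
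3. Two evaluations per sample remove the overhead under a Dini condition. This includes nonsmooth sample losses and the instances used in our lower bound.
4. We obtain the exact minimax orders for averaging task minimizers and for minimizing a regularized average of Moreau envelopes. These bounds place no restriction on the bias of the learner.

For a constant modulus our levels are geometrically spaced, and the squared logarithm of Asi et al. (2021) reappears. Every modulus that vanishes at zero gives a strictly smaller order.

### 1.1 Related work

Randomized telescoping builds on multilevel Monte Carlo (Giles, 2008; McLeish, 2011; Rhee and Glynn, 2015). The closest result is Theorem 1 of Asi et al. (2021), which uses our oracle, permits constraints and assumes no smoothness. Nie et al. (2026) extend that approach to heavy-tailed noise and $\ell_p$ geometries. To our knowledge, neither a log-log bound nor a matching lower bound has been published for this oracle. That Hessian regularity makes the bias of SGD smaller than its standard deviation is known from one-shot averaging (Zhang et al., 2013). We prove the version needed for a general modulus.

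Exactly unbiased minimizers are available with stronger access to the data. Blanchet and Glynn (2015) and Blanchet et al. (2019, Theorem 3) use antithetic differences of exact empirical minimizers. The latter result assumes twice continuously differentiable sample losses. Our two-point estimator combines their antithetic difference with an anchored iteration of the kind used by Johnson and Zhang (2013) and Frostig et al. (2015). It counts all gradient evaluations and needs no sample Hessian.

The lower bound can be viewed as a multiscale counterpart of the sequential information inequality of Wolfowitz (1947). Its prior places nested bumps along a random branch of a tree, a device used for Lipschitz bandits by Kleinberg et al. (2019). The step specific to our problem is an inequality controlling all scales at once under optional stopping. For task populations, we use the link between bias and tilted mixtures developed by Polyanskiy and Wu (2019), and a reduction to one task at a time in the spirit of Lee and Valiant (2021).

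Section 2 constructs the estimators and Section 3 states their guarantees and the lower bounds. Appendix A contains all proofs.

## 2 Methodology

### 2.1 Objective and oracle models

Let $f:\mathbb R^d\to\mathbb R$ be convex, and let $x_\star$ minimize

$$
F(x)=f(x)+\tfrac12|x|^2 .
$$

Here $|\cdot|$ is the Euclidean norm. We write $\|H\|$ for the operator norm of a matrix and $\|V\|_2=(\mathbb E|V|^2)^{1/2}$ for a random vector. The stochastic subgradient of $f$ is $s(x;Z)$, and

$$
S(x)=\mathbb Es(x;Z),\qquad G(x)=x+S(x).
$$

A proximal problem with penalty $\lambda|x-y|^2/2$ and gradient second moment $\Gamma^2$ reduces to this form by centering at $y$ and measuring distance in units of $\Gamma/\lambda$.

A *single query* at $x$ returns $s(x;Z)$ for a fresh, unobserved sample $Z$. A *pair query* at $(x,x')$ returns $s(x;Z)$ and $s(x';Z)$ for one fresh sample. A procedure chooses its queries using an independent random seed and previous answers. It stops at a stopping time $\tau$, and its cost is $\mathbb E\tau$.

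The basic iteration is

$$
x_0=0,\qquad x_k=(1-\eta_k)x_{k-1}-\eta_ks(x_{k-1};Z_k),\qquad \eta_k=\frac2{k+1}.
\tag{2}
$$

We denote the output of an $n$-step run by $Y_n$.

### 2.2 Levels spaced by the bias

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing and $\omega(1)\ge1$. The main example is $\omega(r)=Lr^\rho$, with $L\ge1$ and $0<\rho\le1$. Define

$$
\varphi(r)=r\min\{\omega(r),1/2\},\qquad r_0=\min(\sigma,1),\qquad r_{k+1}=\varphi(r_k),
$$

and, for $0<\delta<r_0$,

$$
K=K_\omega(\delta,\sigma)=\min\{k:r_k\le\delta\}.
\tag{3}
$$

A run with error of order $r$ will be shown to have bias of order $\varphi(r)$. Thus $r_{k+1}$ is the scale on which the bias of level $k$ has to be measured.

**Algorithm 1 (Single-query debiasing).** *Require:* $\omega$, $\delta$ and $\sigma$. All runs and random counts below are independent.

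1. Put $n_k=\lceil(240/r_k)^2\rceil$ for $0\le k<K$.
2. For $1\le k<K$, define a draw of $\Delta_k$ as one copy of $Y_{n_k}$ minus the average of $\lceil r_{k-1}^2/r_k^2\rceil$ copies of $Y_{n_{k-1}}$.
3. For $1\le k<K$, draw $\nu_k\sim\operatorname{Poisson}(m_k)$, where $m_k=4Kr_k^2/r_0^2$, and generate $\nu_k$ copies $\Delta_{k,i}$.
4. Report
$$
X=Y_{n_0}+\sum_{k=1}^{K-1}\frac1{m_k}\sum_{i=1}^{\nu_k}\Delta_{k,i}.
\tag{4}
$$

If $\sigma>3$, carry out these steps only with probability $q=9/\sigma^2$ and report $X/q$. Report zero otherwise.

### 2.3 An estimator using pair queries

Given $Z_1,\ldots,Z_n$, compute an independent pilot $y=Y_n$ and put $\bar s=n^{-1}\sum_i s(y;Z_i)$. Starting from $z_0=y$, use fresh samples $Z_k'$ to run

$$
z_k=(1-\eta_k)z_{k-1}-\eta_k\{s(z_{k-1};Z_k')-s(y;Z_k')+\bar s\}.
\tag{5}
$$

Write $A_n(Z_{1:n})=z_n$. For $j\ge0$ and $n=2^j$, set

$$
\widetilde\Delta_j=A_{2n}(Z_{1:2n})-\tfrac12\{A_n(Z_{1:n})+A_n(Z_{n+1:2n})\}.
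$$

The three terms use independent pilots and independent samples $Z'$. The pilots are computed first, so each $Z_i$ and each $Z_k'$ requires one pair query. The estimator is

$$
\widetilde X=A_1+\widetilde\Delta_I/p_I,
\tag{6}
$$

where $I$ is an independent level with $\mathbb P(I=j)=p_j$. The probabilities are given in Theorem 3.7.

## 3 Theoretical Results

### 3.1 Conditions

**Assumption 3.1 (Oracle).** For every $x$, $S(x)\in\partial f(x)$ and $\mathbb E|s(x;Z)|^2\le1$.

**Assumption 3.2 (Regularity at the minimizer).** There is a symmetric matrix $H\succeq I$ such that, for all $x$,

$$
|G(x)-H(x-x_\star)|\le|x-x_\star|\,\omega(|x-x_\star|),
\tag{7}
$$

where the right side is zero at $x=x_\star$.

The first condition is Assumption 1 of Asi et al. (2021) in our units. The second concerns only the population objective. It holds whenever $f$ is twice continuously differentiable and

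$$
\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega(|x-x'|)\qquad\text{for all }x\ne x'.
\tag{8}
$$

Procedures know $\omega$ but not $H$.

### 3.2 The optimal single-query cost

Let $\mathcal C_\omega(\delta,\sigma)$ be the infimum of the worst-case cost over single-query procedures that satisfy (1) on every instance obeying Assumptions 3.1 and 3.2.

**Theorem 3.3 (Optimal cost for every modulus).** There are universal constants $c,C>0$ such that, for every dimension, every modulus, every $\sigma>0$ and every $0<\delta\le2^{-9}\min(\sigma,1)$,

$$
c\,\frac{K_\omega(\delta,\sigma)^2}{\sigma^2}\le\mathcal C_\omega(\delta,\sigma)\le C\,\frac{K_\omega(\delta,\sigma)^2}{\sigma^2}.
$$

Algorithm 1 attains the upper bound. The lower bound already holds for instances satisfying (8), $|s|\le1$ and $\mathbb E|s(x;Z)-s(x';Z)|^2\le|x-x'|$ for all $x,x'$.

For the upper bound, each correction has second moment at most $r_k^2$ and costs $O(r_k^{-2})$. Giving each level a variance allowance of order $\sigma^2/K$ leads to total cost $O(K^2/\sigma^2)$.

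For the lower bound, the minimizer encodes one binary digit at each of order $K$ scales, and small bias forces the output to correlate with every digit. A query carries information about a digit only inside a window located by the preceding digits. It is therefore unlikely to be useful for many unresolved digits at once. Lemma A.4 makes this precise.

**Corollary 3.4 (Explicit rates).** Fix $\sigma$ and let $\delta\downarrow0$.

(i) If $\omega(r)=Lr^\rho$, then $K\sim\log\log(1/\delta)/\log(1+\rho)$. Hence, for fixed $L$ and $\rho$,

$$
\mathcal C_\omega(\delta,\sigma)\asymp\sigma^{-2}\{\log\log(1/\delta)\}^2 .
$$

For $\rho=1$, uniformly over $\sigma\ge1$, $L\ge1$ and $L\delta\le1/4$,

$$
K=\log_2L+\log_2\log_2\{1/(L\delta)\}+O(1).
$$

(ii) If $\omega(r)=\{1+\tfrac12\log_+(1/r)\}^{-2}$, then $K\sim\log(1/\delta)/\{2\log\log(1/\delta)\}$.

(iii) If $\omega$ is constant, then $K=\lceil\log_2(r_0/\delta)\rceil$. If $\omega(0+)=0$, then $K=o\{\log(1/\delta)\}$.

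Since $K\to\infty$ for every modulus, no single-query procedure is exactly unbiased with uniformly bounded variance and cost. Further derivatives do not change the log-log order.

**Proposition 3.5 (Higher smoothness).** For each integer $p\ge2$ there is a constant $B_p$ with the following property. Restrict attention to one-dimensional instances satisfying Assumption 3.1, (8) with $\omega(r)=r$, and $\sup|f^{(i)}|\le B_p$ for $1\le i\le p+1$. For fixed $\sigma$ and all sufficiently small $\delta$, every single-query procedure satisfying (1) on this class has worst-case cost at least

$$
\frac c{\sigma^2}\left\{\frac{\log\log(1/\delta)}{\log p}\right\}^2,
$$

where $c>0$ is universal.

### 3.3 Exact unbiasedness with pair queries

**Assumption 3.6 (Sample increments).** We have $|s|\le1$, and there are $\Lambda<\infty$ and $\beta\in(0,1]$ such that, for all $x$,

$$
\mathbb E|s(x;Z)-s(x_\star;Z)|^2\le\Lambda|x-x_\star|^\beta .
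\tag{9}
$$

With features in the unit ball, all three assumptions hold for logistic regression. They also hold for least absolute deviation regression when the conditional response densities are uniformly bounded and uniformly Lipschitz. In both cases one can take $\beta=1$ and $\omega(r)=Lr$.

**Theorem 3.7 (Exact debiasing).** Suppose Assumptions 3.1, 3.2 and 3.6 hold and $\int_0^1\omega(r)r^{-1}\,dr<\infty$. Put

$$
w_j=\omega(2^{-j/2})+2^{-j\beta/4},\qquad p_j\propto2^{-j}w_j .
$$

Then $\mathbb E\widetilde X=x_\star$, and the variance and cost of $\widetilde X$ are bounded in terms of $(\omega,\Lambda,\beta)$ alone. Consequently, pair queries achieve (1) with $\delta=0$ at cost $O(\sigma^{-2})$, uniformly in the dimension.

The hard instances of Theorem 3.3 satisfy Assumption 3.6 with $\Lambda=\beta=1$. The two oracles are therefore separated on the same class of problems. For the modulus in Corollary 3.4(ii), a second evaluation of each sample replaces a nearly squared-logarithmic overhead by a constant.

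### 3.4 Learning from a population of tasks

Let $\Pi$ be an unknown distribution over instances satisfying Assumption 3.1 and (8), normalized by $f(0)=0$. A learner may draw independent tasks from $\Pi$ and make at most $N$ single queries in total. It may choose tasks and points adaptively and return to earlier tasks. Consider

$$
\theta(\Pi)=\mathbb E_\Pi x_\star,\qquad
\Phi_\Pi(y)=\tfrac12|y|^2+\mathbb E_\Pi\min_x\{f(x)+\tfrac12|x-y|^2\}.
$$

The second quantity is a ridge-regularized population version of the objective of Dinh et al. (2020). Call an accuracy *attainable* if one learner achieves it with probability at least $3/4$ for every $\Pi$.

**Theorem 3.8 (Minimax rates over tasks).** Let $K_N=K_\omega(N^{-1/2},1)$, with $N$ larger than a universal constant. Up to universal constant factors:

(i) the best attainable error $|\widehat\theta-\theta(\Pi)|$ is $K_N/\sqrt N$;

(ii) the best attainable gap $\Phi_\Pi(\widehat y)-\min\Phi_\Pi$ is $K_N^2/N$.

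For a fixed Lipschitz or Hölder modulus, these rates are $(\log\log N)/\sqrt N$ and $(\log\log N)^2/N$. Neither problem mentions bias, so the log-log factor cannot be avoided by abandoning low-bias inner estimators.

## 4 Concluding Remarks

The cost of debiasing with an ordinary gradient oracle is governed by the number of times the bias map $r\mapsto\varphi(r)$ must be iterated to reach the required accuracy. Independent SGD runs attain this cost, and no adaptive procedure improves its order. Under a Dini condition, evaluating each sample twice permits exact unbiasedness with no overhead.

The guarantees concern unconstrained problems with a known modulus, and they measure error in mean square and cost in expectation. Adaptation to an unknown modulus and the treatment of active constraints remain open.

## Appendix A Proofs

The definition of a modulus gives

$$
\omega(t)\le\omega(r)\max(1,t/r)\qquad(r,t>0).
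\tag{10}
$$

In particular, $\omega(r)\ge\omega(1)\min(1,r)$. The map $\varphi$ is nondecreasing, with $\varphi(r)\le r/2$ and $\varphi(cr)\le c\varphi(r)$ for $0<c\le1$.

Under Assumptions 3.1 and 3.2, we have $|S|\le1$ and $G(x_\star)=0$, so $|x_\star|\le1$. Convexity gives

$$
\langle G(x)-G(x'),x-x'\rangle\ge|x-x'|^2.
\tag{11}
$$

When $|x-x_\star|=1$ we have $|G(x)|\le3$, so (7) gives $\|H\|\le3+\omega(1)$.

### A.1 Lemmas on Stochastic Gradient Iterations

The first lemma is the weighted summation argument of Lacoste-Julien et al. (2012), with an additional drift error.

**Lemma A.1 (Descent with a drift error).** Let $v_k=v_{k-1}-\eta_kD_k$ be square integrable. Suppose that, for some $\kappa\ge0$ and all $k\le n$,

$$
\mathbb E\langle D_k,v_{k-1}\rangle\ge\|v_{k-1}\|_2^2-\kappa\|v_{k-1}\|_2 .
$$

Then

$$
\|v_n\|_2^2\le\kappa^2+\frac4{n(n+1)}\sum_{k=1}^n\|D_k\|_2^2 .
$$

*Proof.* Put $e_k=\|v_k\|_2^2$. Expanding the square and using $2\kappa\sqrt{e_{k-1}}\le\kappa^2+e_{k-1}$ gives

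$$
e_k\le(1-\eta_k)e_{k-1}+\eta_k\kappa^2+\eta_k^2\|D_k\|_2^2 .
$$

Hence $k(k+1)e_k\le(k-1)ke_{k-1}+2k\kappa^2+4\|D_k\|_2^2$. Sum over $k$. ∎

**Lemma A.2 (Error and bias of SGD).** Under Assumptions 3.1 and 3.2, for every $n\ge1$,

$$
\|Y_n-x_\star\|_2\le\frac4{\sqrt{n+1}},\qquad
|\mathbb EY_n-x_\star|\le60\,\varphi(n^{-1/2}).
$$

*Proof.* Minkowski's inequality in (2) gives $\|x_k\|_2\le1$. Thus $D_k=x_{k-1}+s(x_{k-1};Z_k)$ satisfies $\|D_k\|_2\le2$. By (11), Lemma A.1 applies to $u_k=x_k-x_\star$ with $\kappa=0$. This proves the first bound, which also holds at time zero.

Put $r=n^{-1/2}$. If $\omega(r)>1/5$, the bias is at most $4r\le20\varphi(r)$. Suppose therefore that $\omega(r)\le1/5$. Then $\varphi(r)=r\omega(r)$, and

$$
k_0:=\lceil\|H\|\rceil\le5\omega(1)\le5\omega(r)/r\le\sqrt n\le n .
$$

For $k\le n$, (7) and (10) give

$$
\mathbb E|G(x_{k-1})-Hu_{k-1}|
\le\omega(r)\,\mathbb E\{|u_{k-1}|+|u_{k-1}|^2/r\}
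\le20\sqrt n\,\omega(r)/k .
$$

For $k\ge k_0$ we have $\eta_k(\|H\|+1)\le2$, so $\|I-\eta_kH\|\le1-\eta_k$. Taking expectations in (2) therefore yields

$$
k(k+1)|\mathbb Eu_k|\le(k-1)k|\mathbb Eu_{k-1}|+40\sqrt n\,\omega(r)
\qquad(k_0<k\le n).
$$

Sum these inequalities and use the first bound at $k_0$. This gives

$$
|\mathbb Eu_n|\le\frac{4k_0\sqrt{k_0+1}}{n(n+1)}+40r\omega(r)
\le4k_0r^2+40r\omega(r)\le60r\omega(r).\qquad∎
$$

### A.2 Proof of the Upper Bound in Theorem 3.3

Lemma A.2 and $n_k^{-1/2}\le r_k/240$ imply

$$
\|Y_{n_k}-x_\star\|_2\le r_k/4,\qquad |\mathbb EY_{n_k}-x_\star|\le r_{k+1}/4 .
$$

The average of short runs in $\Delta_k$ has standard deviation at most $r_k/4$ and bias at most $r_k/4$. Hence $\|\Delta_k\|_2\le r_k$. One draw of $\Delta_k$ uses

$$
n_k+\lceil r_{k-1}^2/r_k^2\rceil n_{k-1}\le Cr_k^{-2}
$$

queries.

The $k$th normalized Poisson sum in (4) has mean $\mathbb E\Delta_k$ and variance $\|\Delta_k\|_2^2/m_k$. The means telescope to $\mathbb EX=\mathbb EY_{n_{K-1}}$, so the bias is at most $r_K/4\le\delta$. By independence,

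$$
\mathbb E|X-x_\star|^2\le\frac{r_0^2}{16}+\sum_{k=1}^{K-1}\frac{r_k^2}{m_k}+\frac{r_K^2}{16}\le r_0^2 .
$$

The cost is at most $n_0+C\sum_km_kr_k^{-2}=O(K^2/r_0^2)$. This proves the claim for $\sigma\le3$.

For $\sigma>3$, we have $r_0=1$ and $\|X\|_2\le2$. The final randomization preserves the mean and multiplies the cost by $q=9/\sigma^2$. Its root mean squared error is at most $2/\sqrt q+1\le\sigma$. ∎

### A.3 The Hard Instances and a Posterior Inequality

We work in dimension one. For $d>1$, let $f$ depend only on the first coordinate and let the other oracle coordinates be zero.

Fix a smooth function $b:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$, vanishes outside $(-1,1)$, and satisfies $|b'|\le4$ and $|b''|\le32$. Such a function is obtained by mollifying a transition whose derivative is a trapezoid of height $3$ and base $0.48$. Put

$$
\psi(x)=\frac18\int_0^xb(u/2)\,du .
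$$

Then $\psi(x)=x/8$ on $[-1,1]$, $|\psi|\le1/4$, $0\le\psi'\le1/8$ and $|\psi''|\le1/4$.

Call $\varepsilon_0,\ldots,\varepsilon_J$ *admissible* if $\varepsilon_0=1$ and

$$
0<\varepsilon_j\le2^{-7}\varphi(\varepsilon_{j-1})\qquad(1\le j\le J).
$$

In particular, $\varepsilon_j\le2^{-8}\varepsilon_{j-1}$. For $a\in\{-1,1\}^J$, define $t_j=\sum_{i\le j}a_i\varepsilon_i$, with $t_0=0$, and

$$
S_a(x)=\psi(x)-\frac98\sum_{j=1}^Ja_j\varepsilon_j\,b\!\left(\frac{x-t_{j-1}}{\varepsilon_{j-1}}\right).
\tag{12}
$$

Let $f_a(x)=\int_0^xS_a$. With $Z$ uniform on $[0,1]$, the oracle is

$$
s(x;Z)=2\cdot\mathbf 1\{Z\le(1+S_a(x))/2\}-1 .
$$

To a prefix $v=(a_1,\ldots,a_{j-1})$, where $1\le j\le J$, associate the window

$$
W_v=(t_{j-1}-\varepsilon_{j-1},\,t_{j-1}+\varepsilon_{j-1}).
$$

**Lemma A.3 (Properties of the instances).** For admissible scales, the following statements hold.

(i) Windows of distinct prefixes of equal length are disjoint, and each window is contained in that of its parent.

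(ii) Each instance satisfies Assumption 3.1, (8), $|S_a|\le1/2$ and $\mathbb E|s(x;Z)-s(x';Z)|^2\le|x-x'|$. Its minimizer is $t_J$.

(iii) If $a$ and $a'$ share a prefix $v$ of length $j-1$, then

$$
|S_a(x)-S_{a'}(x)|\le3\varepsilon_j\mathbf 1\{x\in W_v\}.
$$

*Proof.* The children of $W_v$ are $(t_{j-1}-2\varepsilon_j,t_{j-1})$ and $(t_{j-1},t_{j-1}+2\varepsilon_j)$. They are disjoint and lie in the region where the $j$th bump equals one. This proves (i). It also shows that, at any point, at most one bump in (12) has a nonzero derivative of any positive order.

We have $|S_a|\le1/4+(9/4)\varepsilon_1\le1/2$. Each term of the sum in (12), including the factor $9/8$, has slope at most $(9/2)2^{-8}<1/8$ in absolute value. All terms are supported in $[-1,1]$, where $\psi'=1/8$. Thus $0\le S_a'\le1/4$, so $f_a$ is convex and

$$
\mathbb E|s(x;Z)-s(x';Z)|^2=2|S_a(x)-S_a(x')|\le|x-x'| .
$$

Every bump equals one at $t_J$, because $|t_J-t_{j-1}|\le2\varepsilon_j$. Hence $t_J+S_a(t_J)=0$.

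For (8), put $h=|x-x'|$. The change in $\psi'$ is at most $\min(1,h)/4\le\omega(h)/4$. At most two bumps contribute to $S_a'(x)-S_a'(x')$. By admissibility and (10), each contributes at most

$$
\frac98\cdot32\,\frac{\varepsilon_j}{\varepsilon_{j-1}}\min(1,h/\varepsilon_{j-1})
\le\frac9{32}\,\omega(\varepsilon_{j-1})\min(1,h/\varepsilon_{j-1})
\le\frac9{32}\,\omega(h).
$$

The total is at most $\omega(h)$, which proves (ii).

In (iii), the first $j-1$ terms coincide and the others vanish outside $W_v$. Their difference is at most $(9/4)\sum_{i\ge j}\varepsilon_i\le3\varepsilon_j$. ∎

Now draw $a$ uniformly from $\{-1,1\}^J$ and put

$$
R=\sum_{j=1}^J\frac{a_j}{\varepsilon_j}.
$$

Then

$$
\mathbb ER=0,\qquad \mathbb E(t_JR)=J,\qquad |R|\le2/\varepsilon_J .
\tag{13}
$$

For a single-query procedure, let $\mathcal F_k$ be generated by its seed and its first $k$ answers. In this subsection, $x_k$ denotes its $k$th query and $s_k$ the answer. Continue the procedure after $\tau$ by querying zero.

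**Lemma A.4 (Sequential posterior inequality).** For admissible scales and every single-query procedure with $\mathbb E\tau<\infty$,

$$
\|\mathbb E(R\mid\mathcal F_\tau)\|_2\le70\sqrt{\mathbb E\tau}.
$$

*Proof.* **Posterior martingales.** For a prefix $v$ of length $j-1$, let $P_v(k)$ be the posterior probability, given $\mathcal F_k$, that $a$ extends $v$. Let $\mu_v(k)$ be the posterior mean of $a_j$ conditional on this event. The two children of $v$ have posterior probabilities

$$
P_v(k)\{1\pm\mu_v(k)\}/2 .
\tag{14}
$$

Write $a_{<j}=(a_1,\ldots,a_{j-1})$ and $\mathcal H_k^j=\mathcal F_k\vee\sigma(a_{<j})$. Then

$$
M_j(k):=\mu_{a_{<j}}(k)=\mathbb E(a_j\mid\mathcal H_k^j)
$$

is a martingale in $k$, bounded by one and starting at zero.

The likelihood of the $k$th answer is $\ell(a)=\{1+s_kS_a(x_k)\}/2\ge1/4$. Bayes' formula gives

$$
\mu_v(k)-\mu_v(k-1)=\frac{\operatorname{Cov}_\pi(a_j,\ell)}{\mathbb E_\pi\ell},
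$$

where $\pi$ is the posterior at time $k-1$ conditioned on the prefix $v$. By Lemma A.3(iii), the standard deviation of $\ell$ under $\pi$ is at most $(3\varepsilon_j/4)\mathbf 1\{x_k\in W_v\}$. Therefore

$$
|M_j(k)-M_j(k-1)|\le3\varepsilon_j\mathbf 1\{x_k\in W_{a_{<j}}\}.
$$

Let $T_j=\inf\{k:|M_j(k)|>1/2\}$. For $i\le j$, define

$$
T_{ij}=\min(\tau,T_i,\ldots,T_j),\qquad
c_{ij}=\sum_{k\ge1}\mathbb P\{k\le T_{ij},\ x_k\in W_{a_{<j}}\}.
$$

The time $T_{ij}$ is a finite stopping time for $(\mathcal H_k^j)_k$. Orthogonality of martingale increments gives

$$
\mathbb EM_j(T_{ij})^2\le9\varepsilon_j^2c_{ij}.
\tag{15}
$$

**Counting useful queries.** We claim that

$$
c_{ij}\le(3/4)^{j-i}c_{ii},\qquad \sum_{i=1}^Jc_{ii}\le4\,\mathbb E\tau .
\tag{16}
$$

Fix $k$ and condition on $\mathcal F_{k-1}$, which determines $x_k$ and the event $\{\tau\ge k\}$. By Lemma A.3(i), the prefixes whose windows contain $x_k$ form a possibly empty chain $v_1,\ldots,v_D$, where $v_j$ has length $j-1$. Call a level $j\le D$ *open* if $|\mu_{v_j}(k')|\le1/2$ for all $k'<k$. The conditional probability of the event in the definition of $c_{ij}$ is

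$$
\mathbf 1\{\tau\ge k\}\,\mathbf 1\{j\le D\text{ and }i,\ldots,j\text{ are open}\}\,P_{v_j}(k-1).
$$

The probabilities $P_{v_j}(k-1)$ are nonincreasing along the chain. By (14), they are multiplied by at most $3/4$ after each open level. The displayed quantity is consequently at most $(3/4)^{j-i}$ times its value for the pair $(i,i)$. Also, the sum of $P_{v_i}(k-1)$ over open levels is at most $\sum_{m\ge0}(3/4)^m=4$. Taking expectations and summing over $k$ proves (16).

**Splitting at the last resolved digit.** Let $Q$ be the largest $j$ with $T_j\le\tau$, and put $Q=0$ if there is none. By (15) and Markov's inequality, $\mathbb P(T_j\le\tau)\le36\varepsilon_j^2c_{jj}$. On $\{Q\ge1\}$ we have $\sum_{j\le Q}|M_j(\tau)|/\varepsilon_j\le2/\varepsilon_Q$. Hence

$$
\mathbb E\Big(\sum_{j\le Q}\frac{|M_j(\tau)|}{\varepsilon_j}\Big)^2
\le4\sum_{j=1}^J\frac{\mathbb P(T_j\le\tau)}{\varepsilon_j^2}
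\le24^2\,\mathbb E\tau .
\tag{17}
$$

On $\{Q=i-1\}$ we have $T_{ij}=\tau$ for every $j\ge i$. Minkowski's inequality, (15) and (16) give

$$
\Big\|\mathbf 1\{Q=i-1\}\sum_{j\ge i}\frac{|M_j(\tau)|}{\varepsilon_j}\Big\|_2
\le3\sum_{j\ge i}(3/4)^{(j-i)/2}\sqrt{c_{ii}}
\le23\sqrt{c_{ii}} .
$$

These events are disjoint for different $i$, so

$$
\mathbb E\Big(\sum_{j>Q}\frac{|M_j(\tau)|}{\varepsilon_j}\Big)^2
\le23^2\sum_ic_{ii}\le46^2\,\mathbb E\tau .
\tag{18}
$$

Finally, $M_j(\tau)=\mathbb E(a_j\mid\mathcal H_\tau^j)$ and $\mathcal F_\tau\subset\mathcal H_\tau^j$. Thus

$$
\mathbb E(R\mid\mathcal F_\tau)=\mathbb E\Big(\sum_jM_j(\tau)/\varepsilon_j\,\Big|\,\mathcal F_\tau\Big).
$$

Jensen's inequality, (17) and (18) complete the proof. ∎

### A.4 Proofs of the Lower Bounds and Explicit Rates

*Proof of the lower bound in Theorem 3.3.* First consider any admissible scales with $\varepsilon_1\le\sigma/2$ and $\varepsilon_J\ge2\delta$. Let $X$ satisfy (1) on the corresponding instances, with finite cost. Since $|t_J|\le\sigma$, we have $\|X\|_2\le2\sigma$. The bias condition and (13) give

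$$
\mathbb E(XR)\ge J-\delta\sum_j\varepsilon_j^{-1}\ge J/2 .
$$

Because $X$ is $\mathcal F_\tau$-measurable, Cauchy–Schwarz and Lemma A.4 give $\mathbb E(XR)\le140\sigma\sqrt{\mathbb E\tau}$. Some instance therefore has cost at least

$$
J^2/(280\sigma)^2 .
\tag{19}
$$

Now choose

$$
\varepsilon_1=2^{-8}r_0,\qquad \varepsilon_{j+1}=2^{-7}\varphi(\varepsilon_j),\qquad J=\max\{j:\varepsilon_j\ge2\delta\}.
\tag{20}
$$

These scales are admissible because $\varphi(1)=1/2$, and the condition on $\delta$ gives $J\ge1$. Monotonicity of $\varphi$ and $r_{k+1}\le r_k/2$ imply $\varepsilon_j\ge r_{8j}$ by induction. If $8j\le K-2$, then $\varepsilon_j\ge r_{K-2}\ge2r_{K-1}>2\delta$. Hence

$$
J\ge\max\{1,\lfloor(K-2)/8\rfloor\}\ge K/17 .
\tag{21}
$$

Substitution in (19) proves the bound. Lemma A.3 supplies the additional properties of the instances. ∎

*Proof of Corollary 3.4.* In (i), the scales halve until $\omega(r_k)\le1/2$. From then on, $\omega(r_{k+1})=\omega(r_k)^{1+\rho}$, which gives the asymptotic formula. If $\rho=1$ and $r_0=1$, halving takes $\lceil\log_2(2L)\rceil$ steps and ends with $Lr_k\in(1/4,1/2]$. Each later step squares $Lr_k$, which gives the uniform formula.

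In (ii), $u_k=\log(1/r_k)$ eventually satisfies $u_{k+1}=u_k+2\log(1+u_k/2)$. The increments of $u_k/\log u_k$ therefore converge to $2$, and the result follows. In (iii), a constant modulus gives $r_k=2^{-k}r_0$, while $\omega(0+)=0$ gives $u_{k+1}-u_k\to\infty$. ∎

*Proof of Proposition 3.5.* Take $\varepsilon_1=2^{-8}r_0$ and $\varepsilon_{j+1}=2^{-7}\varepsilon_j^p$, stopping at the last scale that is at least $2\delta$. These scales are admissible for $\omega(r)=r$.

For $1\le i\le p$, we have $(9/8)\varepsilon_j\varepsilon_{j-1}^{-i}\le1$. At most one bump has a nonzero $i$th derivative at any point, so $|S_a^{(i)}|\le\sup|\psi^{(i)}|+\sup|b^{(i)}|$. Together with $|S_a|\le1/2$, this defines $B_p$.

Since $\varepsilon_{j+1}\ge\varepsilon_j^{p+1}$, we have $J\ge\{1-o(1)\}\log\log(1/\delta)/\log(p+1)$. Apply (19). ∎

### A.5 Proof of Theorem 3.7

Constants in this subsection depend only on $(\omega,\Lambda,\beta)$. Put $r=n^{-1/2}$ and

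$$
\bar\xi_n=\frac1n\sum_{i=1}^n\{s(x_\star;Z_i)-S(x_\star)\}.
$$

We first prove the linear representation

$$
\|A_n-x_\star+H^{-1}\bar\xi_n\|_2\le Cr\{\omega(r)+r^{\beta/2}\}.
\tag{22}
$$

Given $y$, the vector $\zeta=\bar s-S(y)$ is an average of independent centered vectors bounded by two. Thus $\mathbb E|\zeta|^2\le r^2$ and, by expanding the fourth power, $\mathbb E|\zeta|^4\le48r^4$. Condition (9) and Lemma A.2 give

$$
\|\zeta-\bar\xi_n\|_2^2\le r^2\Lambda\,\mathbb E|y-x_\star|^\beta\le Cr^{2+\beta}.
\tag{23}
$$

Define $z^\circ=x_\star-H^{-1}\zeta$ and $e=G(z^\circ)+\zeta$. Since $\|H^{-1}\|\le1$, (7) and (10) imply

$$
|e|\le\omega(r)(|\zeta|+|\zeta|^2/r),\qquad\text{so}\qquad\|e\|_2\le Cr\omega(r)\le Cr .
$$

Write (5) as $z_k=z_{k-1}-\eta_kD_k$. Given $y$, $Z_{1:n}$ and $Z'_{1:k-1}$, the mean of $D_k$ is

$$
G(z_{k-1})+\zeta=G(z_{k-1})-G(z^\circ)+e .
$$

By (11), Lemma A.1 applies to $z_k-z^\circ$ with $\kappa=\|e\|_2$. We use it twice.

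First, $|z_k|\le3$ and $|D_k|\le6$. The lemma and $\|z^\circ-x_\star\|_2\le r$ give

$$
\|z_{k-1}-x_\star\|_2^2\le C/k\qquad(1\le k\le n).
$$

Second, this estimate improves the bound on $D_k$. By (9), its conditional variance is at most $2\Lambda(|z_{k-1}-x_\star|^\beta+|y-x_\star|^\beta)$. Its conditional mean equals

$$
(z_{k-1}-x_\star)+\{S(z_{k-1})-S(x_\star)\}+\zeta ,
$$

and $|S(z)-S(x_\star)|^2\le\Lambda|z-x_\star|^\beta$. Hence $\|D_k\|_2^2\le Ck^{-\beta/2}$ for $k\le n$. Lemma A.1 now yields

$$
\|z_n-z^\circ\|_2^2\le Cr^2\omega(r)^2+Cr^{2+\beta}.
$$

Together with (23), this proves (22).

The linear terms in (22) cancel in $\widetilde\Delta_j$, so $\|\widetilde\Delta_j\|_2\le C2^{-j/2}w_j$. The Dini condition and monotonicity of $\omega$ give $\sum_jw_j<\infty$. Since level $j$ uses $O(2^j)$ queries, the second moment and cost of the correction in (6) are bounded, respectively, by

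$$
\sum_j\frac{\|\widetilde\Delta_j\|_2^2}{p_j}\le C\sum_jw_j,
\qquad
C\sum_jp_j2^j\le C\sum_jw_j .
$$

The means telescope absolutely, and (22) gives $\mathbb E\widetilde X=\lim_j\mathbb EA_{2^j}=x_\star$.

Averaging $\lceil C/r_0^2\rceil$ independent copies gives mean squared error at most $r_0^2$. For $\sigma>3$, apply the final randomization of Algorithm 1. ∎

### A.6 Proof of Theorem 3.8

**Upper bounds.** Run Algorithm 1 with $\sigma=1$ and $\delta=N^{-1/2}$. Its output has second moment at most four, and its cost is at most $C_0K_N^2$ for a universal $C_0$. Put $T=\lfloor N/(8C_0K_N^2)\rfloor$. Since $K_N\le\lceil\log_2\sqrt N\rceil$, we have $T\asymp N/K_N^2$ for large $N$. By Markov's inequality, $T$ runs exceed the budget with probability at most $1/8$. In that event, stop when the budget is exhausted and report zero. The moment bounds below refer to the uninterrupted runs.

For (i), average the outputs from $T$ independent tasks. The mean squared error is at most $4/T+\delta^2$.

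For (ii), start at $y_0=0$. At step $k$, draw a new task and apply Algorithm 1 to $f(y_{k-1}+\cdot)$, which again satisfies (8). Denote the output by $X_k$ and set

$$
y_k=(1-\eta_k)y_{k-1}+\eta_kX_k .
$$

The gradient of the Moreau envelope at $y$ is minus the minimizer of $x\mapsto f(y+x)+|x|^2/2$. The conditional mean of $y_{k-1}-X_k$ is therefore within $\delta$ of $\nabla\Phi_\Pi(y_{k-1})$. Also, $\|y_{k-1}-X_k\|_2\le4$. The function $\Phi_\Pi$ is $1$-strongly convex with a $2$-Lipschitz gradient, so Lemma A.1 gives

$$
\mathbb E\Phi_\Pi(y_T)-\min\Phi_\Pi\le\|y_T-\arg\min\Phi_\Pi\|_2^2\le\delta^2+64/T .
$$

In both parts, a second application of Markov's inequality gives the stated accuracy with total failure probability at most $1/4$.

**Lower bounds.** Use the scales (20) with $r_0=1$ and $\delta=N^{-1/2}$. By (13) and (21), $|R|\le\sqrt N$ and $J\ge K_N/17$. Let $\Pi_0$ be the uniform law of $a$, and define

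$$
\gamma=\frac1{250\sqrt N},\qquad d\Pi_\pm=(1\pm\gamma R)\,d\Pi_0 .
$$

These are probability distributions, and (13) gives $\theta(\Pi_\pm)=\pm\gamma J$.

Fix a learner. At most $N$ tasks are queried, and we may assume that they are opened in order. Let $\tau_i$ be the number of queries to task $i$. Let $R_i$ be the posterior mean of $R$ for that task under $\Pi_0$, given its queries and answers. Write $\mathbb P_0$ and $\mathbb P_\pm$ for the laws of the seed and transcript. The tasks are independent and the query rule cancels from the likelihood ratio, so

$$
\frac{d\mathbb P_\pm}{d\mathbb P_0}=\prod_{i=1}^N(1\pm\gamma R_i).
$$

Under $\Pi_0$, absorb the digits and noise sequences of all other tasks into the seed. The interaction with task $i$ is then a single-query procedure with stopping time $\tau_i$. Thus $\mathbb E_0R_i=0$, and Lemma A.4 gives $\mathbb E_0R_i^2\le70^2\,\mathbb E_0\tau_i$. Using $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, we obtain

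$$
\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)\le70^2\gamma^2\sum_i\mathbb E_0\tau_i\le(70/250)^2 .
$$

By Pinsker's inequality, each of $\mathbb P_\pm$ is within $1/5$ of $\mathbb P_0$ in total variation. No test can therefore identify the sign with probability at least $3/4$ under both alternatives.

An estimate with error less than $\gamma J$ identifies the sign. This proves the lower bound in (i).

For (ii), $\Phi_{\Pi_\pm}'(0)=\mp\gamma J$, so smoothness gives $\Phi_{\Pi_\pm}(0)-\min\Phi_{\Pi_\pm}\ge\gamma^2J^2/4$. Convexity gives $\Phi_{\Pi_\pm}(y)\ge\Phi_{\Pi_\pm}(0)$ whenever $\pm y\le0$. A point with gap less than $\gamma^2J^2/4$ therefore also identifies the sign. In higher dimensions, the same arguments apply to the first coordinate. ∎
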